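# Near-Full Cooperation in the Mean Dynamics of Policy Gradient with Synchronous Partner Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Partner selection gives self-interested learners a reason to cooperate. Russell, Leung and Turrini analysed policy gradient under Out-for-Tat when new partners are drawn from the whole population, and found that cooperation relies on population variance. They left open the synchronous model, where new partners come from the agents who have just separated. We study its mean dynamics for a continuum of memoryless agents, with steady-state matching and geometric episodes of mean length $H$.

For softmax policy gradient, we prove that the defection rate at time $t$ is $O(1/t+1/H)$. This holds if the initial distribution has density $a\in(0,2)$ at pure defection, has a finite logarithmic moment at pure cooperation, and the benefit-to-cost ratio $b/c$ exceeds a constant independent of $H$. In contrast, with whole-population sampling and an atomless start, the upper limit of the defection rate is at least $c/(b+c)$ for every $H$.

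We also find the exact critical curve in $(c/b,a)$ for $0<a<\infty$. Above it, every population retains a fixed fraction of defectors for all large $H$. Below it, some population attains the rate above. The curve falls from $2$ to $0$, which it reaches at $b=4c$. For natural policy gradient, we prove the rate $O(e^{-\lambda t}+1/H)$ from every Beta distribution, for sufficiently large $b/c$.

## 1 Introduction

In a social dilemma, each agent gains by defecting although all prefer mutual cooperation. One simple remedy is to let agents leave. Under Out-for-Tat (OFT), a pair continues only after mutual cooperation. Partner selection of this kind raises cooperation among human subjects [4] and among reinforcement learners [2, 3].

Russell, Leung and Turrini [1] gave an analytical account of this effect for policy gradient. In their model, which we call *asynchronous*, a focal agent draws each new partner from the whole population. Keeping a partner is then valuable only if agents differ. As cooperation spreads, this variance is used up, and for two-round episodes they show that the mean dynamics stop short of pure cooperation.

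When all agents play at once, however, an agent who leaves can only be paired with someone who is also single. This *synchronous* model, along with other learning algorithms, is posed as future work in [1]. Its pool of singles is determined implicitly by the policies of the entire population. We ask whether learners in this model can approach full cooperation, and what decides whether they do.

**Contribution** We show that they can. Successful cooperators withdraw from the pool, so the pool can stay diverse while the population becomes almost homogeneous. All results concern the mean dynamics of a continuum of memoryless agents with steady-state matching. Write $a$ for the initial density at pure defection.

- Under softmax policy gradient, defection falls to $O(1/t+1/H)$ if $0<a<2$, a logarithmic moment is finite, and $b/c$ exceeds a constant depending only on the initial distribution (Theorem 4.1).
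- For $0<a<\infty$, an explicit curve separates the parameters where this happens for some population from those where it happens for none (Theorem 4.2). The constant $2$ is sharp, and the threshold for the payoffs is $b=4c$.
- Under natural policy gradient, defection falls exponentially to $O(1/H)$ from every Beta distribution, for large enough $b/c$ (Theorem 4.3).
- For atomless initial distributions the order $1/H$ is optimal, and the asynchronous model has a floor of $c/(b+c)$ however long the episodes are (Proposition 3.4).

**Related Literature** *Partner selection.* The idea that a poor pool of singles disciplines partnerships is well established in equilibrium analysis [7, 8]. So is the role of behavioural variation in partner choice [9]. The closest synchronous models are those of Izquierdo et al. [6] and Zheng et al. [5]. They study finitely many pure types under evolutionary selection, and find stable mixtures with few defectors when partnerships can last long. We adopt the separation of matching and adaptation time scales used in [5]. Selection compares the payoffs of different types, whereas a gradient learner responds only to the slope of the payoff at its own policy. Our critical curve arises from this difference.

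*Learning Dynamics.* Links between learning and evolutionary dynamics are surveyed in [12]. Recent work treats replicator dynamics in games with restarts [10] and populations of gradient learners with reactive strategies [11]. Both use well-mixed populations.

*Policy Gradient Dynamics.* In a fixed environment, exact softmax policy gradient converges at rate $1/t$ [15]. In our setting, learning erodes the incentive that drives it. From [1] we take the mean dynamics, the coordinate that straightens their flow, and the link between incentives and variance.

## 2 Background

### 2.1 Repeated Prisoner's Dilemma

We use the payoffs of [1], shown for the row player, with $b>c>0$. We write $\kappa=c/b$.

| | C | D |
|---|---|---|
| **C** | $b$ | $0$ |
| **D** | $b+c$ | $c$ |

After each round, a pair separates if either member defected. Independently, it suffers an exogenous separation with probability $1/H$, where $H\ge2$. An agent's *episode* runs from one exogenous separation to the next, so its length is geometric with mean $H$. (Episodes in [1] have fixed length.) Put $\delta=1-1/H$.

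### 2.2 Policy Gradient

A policy is a probability $x\in(0,1)$ of cooperating. Throughout,

$$u=1-x,\qquad w=x(1-x),\qquad z=\log\frac{x}{1-x}.$$

Let $\Delta G(x)$ be the derivative of the expected episodic return with respect to the agent's own policy. The mean dynamics of softmax REINFORCE [13] with learning rate $\alpha$ are $\dot x=2\alpha w^2\Delta G(x)$ [1]. Natural policy gradient [14] divides by the Fisher information, which is proportional to $w$. This gives $\dot x\propto w\,\Delta G(x)$.

## 3 Model Formulation

This section derives the pool of singles, the incentive it creates, and the resulting dynamics. Supporting estimates are in Appendix A, and the proofs of all statements are in Appendix B.

### 3.1 Setup

The initial policies have a distribution $\rho_0$ on $(0,1)$. We label agents by rank $r\in(0,1)$, so that $x_0(r)$ is the quantile function of $\rho_0$. The mass of a set $E$ of agents is $|E|$, and the *defection rate* is

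$$U=\int_0^1u\,dr.$$

Every agent is paired in every round. Agents who separate enter a pool and are paired at random within it. We assume that learning is slow enough for this process to be in steady state.

Let $\pi$ be the symmetric law of a pair, $B$ the mass entering the pool per round, and $\nu$ the law of an agent in the pool. In steady state, pairs dissolve as fast as they form:

$$(1-\delta xx')\,\pi(dr,dr')=B\,\nu(dr)\,\nu(dr'),\tag{1}$$

where $x=x(r)$, $x'=x(r')$, and both marginals of $\pi$ are uniform. The asynchronous model instead takes $\nu(dr)=dr$.

### 3.2 Pool Distribution & Reward Structure

Let $X$ be the policy of a partner drawn from $\nu$. The expected length of a partnership, with a given partner and with a random one, is

$$L(x,x')=\frac1{1-\delta xx'},\qquad \tau(x)=\mathbb E\,L(x,X).$$

Equation (1) is equivalent to

$$\pi=B\,L\,\nu\otimes\nu,\qquad \nu(dr)=\frac{dr}{B\,\tau(x(r))}.\tag{2}$$

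**Proposition 3.1.** *For every population, (1) has a unique solution $(\pi,B,\nu)$.*

An agent with policy $x$ meets cooperation in a fraction $m(x)=\mathbb E[XL(x,X)]/\tau(x)$ of its rounds. By the renewal–reward theorem, its expected episodic return is $H(b\,m(x)+c(1-x))$. A single agent does not affect $\nu$. Hence $\Delta G=Hb\,(I-\kappa)$, where the *incentive* $I=m'$ is computed with $\nu$ fixed.

**Proposition 3.2.** *For any pool, write $L=L(x,X)$ and $V=\operatorname{Var}(X)$. Then, for $0<x<1$,*

$$I(x)=\frac{\delta\operatorname{Var}(XL)}{\tau^2}=\frac{\operatorname{Var}(L)}{\delta x^2\tau^2},\qquad I'(x)\ge2I(x)^2,\qquad \delta V=I(0)\le I(x)\le\frac{I(0)}{(1-x)^4}.$$

The monotonicity of $I$ is implicit in the series expansions of [1]. The relevant variance here is that of the pool.

### 3.3 Evolution of the Mean Dynamics

We absorb the constant factors into time, so that for softmax one unit is $1/(2\alpha bH)$ episodes. The dynamics become

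$$\dot x=w^2\,(I_t(x)-\kappa)\quad\text{(softmax)},\qquad \dot x=w\,(I_t(x)-\kappa)\quad\text{(natural)}.\tag{3}$$

Following [1], let

$$y(x)=\frac1{1-x}-\frac1x+2z,\qquad y'(x)=\frac1{w^2}.$$

We call $y$ the *flow coordinate* for softmax, and $z$ the flow coordinate for natural policy gradient. In both cases its velocity is $I_t(x)-\kappa$. A *test agent* is any solution of the scalar equation (3), with $I_t$ supplied by the population.

**Proposition 3.3.** *In both matching models, (3) has a unique global solution, which preserves the order of agents. The distance in the flow coordinate between any two agents or test agents never decreases.*

We first record how much defection is unavoidable.

**Proposition 3.4.** *Let $\rho_0$ be atomless. For either algorithm and every $H\ge2$,*

$$\limsup_{t\to\infty}U_t\ge\frac{c}{b+c}\quad\text{(asynchronous)},\qquad \limsup_{t\to\infty}U_t\ge\frac{c}{(b+c)H}\quad\text{(synchronous)}.$$

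## 4 Emergence of Near-Full Cooperation

From now on, matching is synchronous. For fixed payoffs, we say that $\rho_0$ *reaches near-full cooperation* if

$$\lim_{H\to\infty}\limsup_{t\to\infty}U_t=0.$$

By Proposition 3.4, no atomless distribution does so in the asynchronous model.

### 4.1 Softmax Policy Gradient

We say that $\rho_0$ has *density $a$ at zero* if $\rho_0((0,x])/x\to a$ as $x\to0$. For $0<a<\infty$, this is equivalent to $y_0(r)\sim-a/r$ as $r\to0$.

**Theorem 4.1.** *Let $\rho_0$ have density $a\in(0,2)$ at zero, and let $\int\log\frac1{1-x}\,d\rho_0<\infty$. There are $\kappa_0,C>0$, depending only on $\rho_0$, such that under softmax policy gradient*

$$U_t\le C\Big(\frac1t+\frac1H\Big)\qquad\text{for all }\kappa\le\kappa_0,\ H\ge2,\ t>0.$$

The population variance is at most $U_t$, so it obeys the same bound. The proof shows that the pool variance stays above a positive constant until $U_t$ has fallen to order $1/H$.

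### 4.2 The Critical Curve

Define

$$g_D(q)=q(1-q)-\kappa,\qquad g_C(q)=\frac{1-q}q-\kappa,\qquad R(q)=\frac{2(1-q)}{q^2},$$

and, for $0<\kappa\le1/4$,

$$a_c(\kappa)=\max_{q(1-q)\ge\kappa}\Psi(q),\qquad \Psi(q)=\frac{R\,g_D}{g_C}=2(1-q)\,\frac{q(1-q)-\kappa}{q(1-q)-\kappa q^2}.\tag{4}$$

Set $a_c(\kappa)=0$ for $\kappa>1/4$. The last expression in (4) shows that $a_c$ decreases strictly from $a_c(0+)=2$ to $a_c(1/4)=0$.

**Theorem 4.2.** *Consider softmax policy gradient, with $\kappa>0$ and $0<a<\infty$.*

1. *Suppose $a>a_c(\kappa)$. For every $\rho_0$ with density $a$ at zero, there are $r_1>0$ and $H_0$ such that $x_t(r_1)<1/2$ for all $t\ge0$ and $H\ge H_0$. In particular, $U_t\ge r_1/2$.*
2. *Suppose $a<a_c(\kappa)$. There are a distribution $\rho_0$ with density $a$ at zero and a constant $C$ such that $U_t\le C(1/t+1/H)$ for all $t>0$ and $H\ge2$.*

Informally, (4) describes a race. When a share $q$ of the pool cooperates, defectors advance in $y$ at speed $g_D(q)$, and a homogeneous group of cooperators at speed $g_C(q)$. Once the defectors have advanced by $s$, a mass $M\approx a/s$ of them remains. If the cooperators are then at position $Y$, equation (1) gives $YM\approx R(q)$. The pool keeps its composition when $Y/s=g_C/g_D$, that is, when $a=\Psi(q)$. If $a$ is too large, the cooperators leave the pool before the defectors have learned, and the defectors are left to meet one another.

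Theorems 4.1 and 4.2 give two sharp thresholds.

**Corollary 4.1.** *Under softmax policy gradient, some distribution with positive finite density at zero reaches near-full cooperation if and only if $b>4c$. A given distribution with density $a\in(0,\infty)\setminus\{2\}$ at zero and $\int\log\frac1{1-x}\,d\rho_0<\infty$ reaches it for all large $b/c$ if and only if $a<2$.*

### 4.3 Natural Policy Gradient

Natural policy gradient tolerates any power-law tail at zero, including an unbounded density.

**Theorem 4.3.** *Let $\rho_0$ have a density lying between two positive multiples of a $\mathrm{Beta}(k,l)$ density, where $k,l>0$. There are $\kappa_0,C,\lambda>0$, depending only on $\rho_0$, such that under natural policy gradient*

$$U_t\le C\Big(e^{-\lambda t}+\frac1H\Big)\qquad\text{for all }\kappa\le\kappa_0,\ H\ge2,\ t\ge0.$$

## 5 Examples

We apply the results to the initial distributions used in the experiments of [1].

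The uniform distribution has $a=1$, so both algorithms reach near-full cooperation for large $b/c$. Softmax fails to do so whenever $b\le15c$. Indeed, $\Psi(q)<1$ for $q\ge1/2$. For $q<1/2$ and $\kappa=1/15$, the inequality $\Psi(q)<1$ reads $30q^3-44q^2+17q-2<0$, and the maximum of this cubic on $[0,1/2]$ is about $-0.027$.

The distributions $\mathrm{Beta}(2,2)$ and $\mathrm{Beta}(3,3)$ are covered by Theorem 4.3. They have $a=0$, so our softmax theorems do not apply to them. A point mass has $V=0$ at all times and converges to defection. Theorem 4.1 applies to all three once any positive fraction of the agents is initialised uniformly, with $\kappa_0$ depending on that fraction.

## 6 Conclusion

The source of new partners changes what Out-for-Tat can achieve. With whole-population sampling, an atomless population cannot drive its defection rate permanently below a fixed level. With synchronous matching, under the hypotheses of Theorem 4.1 or 4.3, defection falls to order $1/H$. For softmax learners with a positive finite density at zero, the curve (4) marks where this is possible.

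For softmax, the cases $a=0$ and $a=a_c(\kappa)$ remain open, as does the full set of successful initial distributions below the curve. We have assumed steady-state matching, and have not treated sampling noise or finite populations.

## References

[1] B. Russell, C.-w. Leung, P. Turrini. The dynamics of policy gradient in social dilemmas with partner selection. arXiv:2605.18185, 2026.

[2] N. Anastassacos, S. Hailes, M. Musolesi. Partner selection for the emergence of cooperation in multi-agent systems using reinforcement learning. *AAAI*, 2020.

[3] C.-w. Leung, P. Turrini. Learning partner selection rules that sustain cooperation in social dilemmas with the option of opting out. *AAMAS*, 2024.

[4] B.-Y. Zhang et al. Opting out against defection leads to stable coexistence with cooperation. *Scientific Reports* 6:35902, 2016.

[5] X.-D. Zheng et al. A simple rule of direct reciprocity leads to the stable coexistence of cooperation and defection in the Prisoner's Dilemma game. *Journal of Theoretical Biology* 420, 2017.

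[6] L. R. Izquierdo, S. S. Izquierdo, F. Vega-Redondo. Leave and let leave: A sufficient condition to explain the evolutionary emergence of cooperation. *Journal of Economic Dynamics and Control* 46, 2014.

[7] P. Ghosh, D. Ray. Cooperation in community interaction without information flows. *Review of Economic Studies* 63, 1996.

[8] T. Fujiwara-Greve, M. Okuno-Fujiwara. Voluntarily separable repeated prisoner's dilemma. *Review of Economic Studies* 76, 2009.

[9] J. M. McNamara, Z. Barta, L. Fromhage, A. I. Houston. The coevolution of choosiness and cooperation. *Nature* 451, 2008.

[10] B. Russell, C.-w. Leung, P. Turrini. Convergence of replicator dynamics in the repeated Prisoner's Dilemma with restarts. arXiv:2606.18965, 2026.

[11] J. P. Wolfe, J. B. Plotkin. Multi-agent learning of reactive strategies in iterated games. arXiv:2610.15054, 2026.

[12] D. Bloembergen, K. Tuyls, D. Hennes, M. Kaisers. Evolutionary dynamics of multi-agent learning: A survey. *JAIR* 53, 2015.

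[13] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8, 1992.

[14] S. Kakade. A natural policy gradient. *NIPS*, 2001.

[15] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

[16] J. Franklin, J. Lorenz. On the scaling of multidimensional matrices. *Linear Algebra and its Applications* 114/115, 1989.

## A Derivations

Below, $C$ and $\theta$ denote large and small positive constants whose values may change. They never depend on $t$ or $H$. We use that $u\le3/y$ for $y>0$, and that $u\sim1/y$ as $y\to\infty$.

If the policies in two sets $E,E'$ are at least $d$ apart, then $V\ge d^2\nu(E)\nu(E')$. Since $\delta\ge1/2$,

$$I(0)\ge\tfrac12d^2\,\nu(E)\,\nu(E').\tag{5}$$

### A.1 Pool Estimates

**Lemma A.1.** *For every set $E$ of agents,*

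$$B\nu(E)\ge\max\Big\{\int_Eu\,dr,\ \frac{|E|}H\Big\},\qquad B\nu(E)^2\le2\int_Eu\,dr+\frac{|E|}H.$$

*Moreover, $\max\{U,1/H\}\le B\le\min\{1,\,2U+1/H\}$.*

*Proof.* The first inequality and $B\le1$ follow from (2) and $1\le\tau\le\min\{1/u,H\}$. For the second, integrate (1) over $E\times E$ and use $1-\delta xx'\le u+u'+1/H$. Taking $E=(0,1)$ gives the remaining bounds. ∎

The next lemma limits how fast the most cooperative agents improve. Its factor $1/2$ is the source of the threshold $a=2$.

**Lemma A.2.** *Let $T=(1-p,1)$, $x_*=\inf_Tx$ and $u_*=1-x_*$. Under softmax policy gradient,*

$$\frac1p\int_T\dot z\,dr\le\frac1{\delta x_*^2}\min\Big\{\frac1{2\tau(x_*)},\ \sqrt{\frac{3Bu_*}p}\Big\}.$$

*Proof.* Proposition 3.2 gives $\dot z\le wI\le w\,\mathbb E[L^2]/(\delta x^2\tau^2)$. By (2), $\pi(dr,dr')=dr\,L\,\nu(dr')/\tau(x)$. Hence

$$\int_T\dot z\,dr\le\frac1{\delta x_*^2}\iint_{T\times(0,1)}\frac{wL}{\tau(x)}\,d\pi.$$

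Write $u',w'$ for the partner's values. Since $1-xx'-w-w'=u^2-uu'+u'^2\ge0$, we have $(w+w')L\le1$. By the symmetry of $\pi$, the average of $wL$ over $T\times T$ is therefore at most $1/2$. If the partner lies outside $T$, then $x'\le x$ and $wL\le w/(1-x^2)\le1/2$. As $\tau$ is non-decreasing, the first bound follows.

For the second, $wL\le\min\{1,Hu_*\}$ on $T$. Lemma A.1 gives

$$\int_T\frac{dr}\tau=B\nu(T)\le\sqrt{Bp\,(2u_*+1/H)}.$$

Finally, $(2u_*+1/H)\min\{1,Hu_*\}^2\le3u_*$. ∎

### A.2 Populations with Few Defectors

Consider a sequence of populations, each with its own $H$, and numbers $M\to0$. We call the sequence *split at $M$* if $U+1/H=O(M)$ and, for every fixed $\eta\in(0,1)$,

$$x((1-\eta)M)\to0,\qquad x((1+\eta)M)\to1.$$

These limits persist if $\eta\to0$ slowly enough. For such a choice of $\eta$, put

$$\mathcal D=(0,(1-\eta)M),\qquad \mathcal C=((1+\eta)M,1),\qquad q=\nu(\mathcal C),\qquad W=\int_{\mathcal C}u\,dr.$$

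**Lemma A.3.** *For a split sequence, $B(1-q)\sim M$, the share $1-q$ is bounded away from zero, and $\nu(\mathcal D)=1-q-o(1)$. Moreover,*

$$\frac{q^2}{1-q}=\frac{2W+1/H}M+o(1),\qquad I(0)\ge(1-o(1))\,q(1-q),\tag{6}$$

*and, for each fixed $x\in[0,1)$,*

$$I(x)=I_q(x)+o(1),\qquad I_q(x):=\frac{q(1-q)}{(1-x(1-q))^2}.\tag{7}$$

*Proof.* By (2), $B(1-q)$ lies between $\int_{\mathcal D}u\,dr$ and $(1+\eta)M$, so it is asymptotic to $M$. Lemma A.1 gives $B=O(M)$, so $1-q$ is bounded away from zero. The agents outside $\mathcal D\cup\mathcal C$ have pool share at most $2\eta M/B=o(1)$.

Thus the law of $X$ is within $o(1)$ of $\mathrm{Bernoulli}(q)$ in Wasserstein distance. For a Bernoulli pool, Proposition 3.2 gives

$$I(x)=\frac{\delta q(1-q)}{(1-\delta x(1-q))^2}.\tag{8}$$

For fixed $x<1$, the functions $L(x,\cdot)$ are uniformly bounded and Lipschitz, and $\delta\to1$. This proves (7). The second part of (6) follows from $V\ge(1-o(1))\nu(\mathcal D)\nu(\mathcal C)$.

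Integrating (1) over $\mathcal C\times\mathcal C$ gives

$$Bq^2=\iint_{\mathcal C\times\mathcal C}\Big(\frac1H+\delta(u+u'-uu')\Big)d\pi=\frac1H+2W+o(M).$$

Here we used $\sup_{\mathcal C}u=o(1)$, $W=O(M)$ and $\pi(\mathcal C\times\mathcal C^c)\le2M$. Dividing by $B(1-q)$ proves the first part of (6). ∎

As the lemma holds for every sequence, its errors are uniform over any family for which the hypotheses hold uniformly.

### A.3 Persistence

**Lemma A.4.** *Let $K\ge1$ and $\kappa<1/(6272K^3)$. Suppose that at time $t_1$ we have $U\le K/H$ and $|\{x\le1/2\}|\ge1/(KH)$. Then, for either algorithm, $U_t\le8K/H$ for all $t\ge t_1$.*

*Proof.* We may assume $H>8K$. Then at time $t_1$ at least half of the agents have $x\ge3/4$. Let $E=\{x_{t_1}\le1/2\}$, so that $|E|\le2K/H$. Let $\zeta$ be the test agent with $\zeta(t_1)=1/2$.

Whenever $\zeta(t)\ge1/2$, Proposition 3.3 gives $x_t\ge x_{t_1}$ outside $E$. Hence $U_t\le3K/H$ and $B\le7K/H$.

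If $\zeta(t)=1/2$, then also $x_t\le1/2$ on $E$. Lemma A.1 gives $\nu(E)\ge1/(14K^2)$ and $\nu(\{x\ge3/4\})\ge1/(14K)$. By (5), $I(1/2)\ge1/(6272K^3)>\kappa$. So $\dot\zeta>0$ whenever $\zeta=1/2$, and $\zeta$ never falls below $1/2$. ∎

## B Missing Proofs

### B.1 Pool and Rewards

#### Proof of Proposition 3.1

We use the contraction argument from matrix scaling [16]. On bounded measurable functions modulo constants, with norm $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$, define

$$(\mathcal T\varphi)(r)=\log\int_0^1L(x(r),x(r'))\,e^{-\varphi(r')}\,dr'.$$

By (2), the solutions of (1) correspond exactly to the fixed points of $\mathcal T$, through $\nu\propto e^{-\varphi}dr$.

The derivative of $\mathcal T$ is minus a Markov kernel. Since $1\le L\le H$, each row of this kernel dominates $1/H$ times the normalisation of $e^{-\varphi}dr'$. So $\mathcal T$ contracts the norm by the factor $\delta$ and has a unique fixed point. ∎

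#### Proof of Proposition 3.2

Let $N=XL$. Then $L=1+\delta xN$, $\partial_xN=\delta N^2$ and $m=\mathbb EN/(1+\delta x\,\mathbb EN)$. Differentiating gives $I=\delta\operatorname{Var}(N)/\tau^2$, and hence both formulas for $I$. Differentiating again,

$$I'=\frac{2\delta^2}{\tau^3}\Big(\mathbb E[N(N-\mathbb EN)^2]+\delta x\big(\mathbb E[N]\,\mathbb E[N^3]-\mathbb E[N^2]^2\big)\Big).$$

By Cauchy–Schwarz, the second term is non-negative, and

$$\operatorname{Var}(N)^2=\mathbb E[N(N-\mathbb EN)]^2\le\mathbb E[N]\,\mathbb E[N(N-\mathbb EN)^2].$$

Since $\mathbb EN\le\tau$, we obtain $I'\ge2I^2$. The upper bound on $I$ holds because $\tau\ge1$ and $N$ is a $(1-x)^{-2}$-Lipschitz function of $X$. ∎

### B.2 Mean Dynamics

#### Proof of Proposition 3.3

We have $|\partial_x\log L|\le H$. So $\mathcal T$, its fixed point and the density of $\nu$ are Lipschitz in the profile $x(\cdot)$ in the supremum norm. The same then holds for the right-hand side of (3), in both matching models. After clipping policies to $[0,1]$, the Picard–Lindelöf theorem gives a unique global solution.

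All agents solve the same scalar equation, which has rest points at $0$ and $1$. They therefore stay in $(0,1)$ and keep their order. The distance between agents with $x<x'$ has derivative $I(x')-I(x)\ge0$. ∎

#### Proof of Proposition 3.4

Fix $H$ and work in the flow coordinate, where speeds are bounded. We claim that two agents $r<r'$ cannot both lie in an interval $[-d,d]$ at arbitrarily late times.

Suppose they do. Their distance is positive, non-decreasing and at most $2d$. Let $J$ be the set of times at which agent $r$ lies in $[-d-1,d+1]$ and has $I\ge\kappa/2$. Since $I'\ge2I^2$, the distance grows at a rate bounded away from zero on $J$. So $J$ has finite measure, and after some time agent $r$ gains less than $1$ in total during $J$. At all other times in $[-d-1,d+1]$, it descends at speed at least $\kappa/2$. After its next visit to $[-d,d]$, it therefore exits through $-d-1$ and never returns to $[-d,d]$. This contradiction proves the claim.

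By dominated convergence over pairs, the mass in $[-d,d]$ tends to zero. The density of $\nu$ is at most $H$, so the pool is asymptotically Bernoulli with parameter $q_t=\mathbb EX$. By (8) and continuity,

$$I_t(1)=\frac{\delta q_t(1-q_t)}{(1-\delta(1-q_t))^2}+o(1)\le\frac{1-q_t}{q_t}+o(1).$$

Suppose $\limsup(1-q_t)<\kappa/(1+\kappa)$. Then $\limsup I_t(1)<\kappa$, so every policy tends to $0$ and $q_t\to0$, a contradiction. Finally, $U_t=1-q_t$ in the asynchronous model, and $U_t\ge(1-q_t)/H$ in the synchronous one. ∎

### B.3 Softmax Policy Gradient

#### Proof of Theorem 4.1

All constants in this proof depend only on $\rho_0$. Fix $\varepsilon\in(0,1/4)$ with $a<2(1-\varepsilon)^4$. Put

$$s(t)=\int_0^t(I_{t'}(0)-\kappa)\,dt',$$

and let $t_1$ be the first time at which $s\ge H$ or $I(0)\le\kappa/\varepsilon$. We will show that $I(0)\ge\theta_0$ on $[0,t_1]$, for a constant $\theta_0>0$.

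Before $t_1$ we have $\dot s\ge(1-\varepsilon)I(0)>0$. By Proposition 3.2, every agent then satisfies

$$1\le\frac{dy}{ds}\le1+2\big((1-x)^{-4}-1\big).\tag{9}$$

*Step 1: bounded $s$.* Fix any $s_0\ge1$ and consider $s\le s_0$. By (9), there is a rank $r_1>0$ whose policy stays below $x_0(1/2)/2$. Let $T=(1-\varepsilon,1)$, so that $x_*\ge x_0(1/2)$. Since $B\le1$,

$$\nu((0,r_1))\ge\frac{r_1}2,\qquad \nu\big((\tfrac12,\tfrac34)\big)\ge\frac1{4\tau(x_*)}.$$

So (5) gives $I(0)\ge\theta/\tau(x_*)$, and Lemma A.2 gives $\frac d{ds}\int_Tz\,dr\le C$. This integral is initially finite by the moment assumption. Hence $\int_Tz\,dr\le C$, so $\tau(x_*)\le1/u_*\le C$ and $I(0)\ge\theta$. These constants may depend on $s_0$. The bound at $t=0$ does not require $t_1>0$.

*Step 2: the population is split at $M=a/s$ as $s\to\infty$.* Fix $\eta\in(0,1)$. By (9),

$$y_t((1+\eta)M)\ge s-(1+o(1))\frac s{1+\eta}\to\infty.$$

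Taking $\eta=1$ gives $u=O(1/s)$ for ranks above $2M$. Since $s\le H$, we have $U+1/H=O(M)$.

Next choose $\xi>0$ such that the upper bound in (9) is at most $1+\eta$ for $x\le\xi$. Until the agent of rank $(1-\eta)M$ reaches $\xi$, its coordinate on $[0,t]$ is at most

$$-(1-o(1))\frac s{1-\eta}+(1+\eta)s\to-\infty.$$

So for large $s$ it does not reach $\xi$ by time $t$, and its policy at time $t$ tends to $0$.

These estimates are uniform in $\kappa$ and $H$. Thus Lemma A.3 applies, and $B\le C_1/s$ for a constant $C_1$.

*Step 3: the cooperators remain in the pool.* For large constants $s_0,K\ge1$, and for $s\ge s_0$, define

$$\Lambda(t)=\max_{0\le p\le\varepsilon}\int_0^p\Big(z_t(1-r)-\log\frac{Ks}r\Big)dr.$$

We claim that $\Lambda$ is non-increasing. It is locally Lipschitz. Wherever it is differentiable, its derivative equals that of the integral at any maximiser $p$. This derivative is zero if $p=0$.

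Suppose $p>0$ and let $T=(1-p,1)$. By maximality, the integrand has a non-negative left limit at $p$. Hence $u_*\le p/(Ks)$, and in particular $\delta x_*^2=1-o(1)$. It suffices to prove

$$\frac1p\int_T\dot z\,dr\le\frac{\dot s}s.\tag{10}$$

By (6), $\dot s\ge(1-\varepsilon-o(1))\,q(1-q)$. We distinguish two cases.

If $q\le\varepsilon$, we use

$$q\ge\nu(\mathcal C\setminus T)\ge\frac{1-\varepsilon-o(1)}{B\,\tau(x_*)}.$$

The first bound of Lemma A.2 and $B(1-q)\sim a/s$ then give

$$\frac1{p\,\dot s}\int_T\dot z\,dr\le\frac{(1+o(1))\,B}{2(1-\varepsilon)^2(1-q)}\le\frac{(1+o(1))\,a}{2(1-\varepsilon)^4\,s}.$$

By the choice of $\varepsilon$, this is less than $1/s$ when $s_0$ is large.

If $q>\varepsilon$, then $\dot s\ge\theta$, because $1-q$ is bounded away from zero. By the second bound of Lemma A.2, the left side of (10) is at most $2\sqrt{3C_1/K}/s$. So (10) holds when $K$ is large. This proves the claim.

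By Step 1 and the bound $z\ge z_0(1/2)$ on $(1-\varepsilon,1)$, we have $\Lambda\le C$ at $s=s_0$. Hence $\Lambda\le C$ up to $t_1$. Taking $p=\varepsilon$ gives $z_t(3/4)\le\log s+C$, so $u\ge\theta/s$ on $(1/2,3/4)$. Lemma A.1 and $B\le C_1/s$ now give $q\ge\theta$. By (6), $I(0)\ge\theta$.

*Step 4: conclusion.* Steps 1 and 3 give $I(0)\ge\theta_0$ on $[0,t_1]$. If $\kappa<\varepsilon\theta_0$, then $s\ge\theta_0t/2$ on this interval, and $s(t_1)=H$. By Step 2, $U_t\le C/s\le C/t$ for $t\le t_1$.

The theorem is trivial for $H\le s_0$. Otherwise, at time $t_1$ we have $U\le C/H$ and $|\{x\le1/2\}|\ge a/(2H)$. After decreasing $\kappa_0$, Lemma A.4 covers all later times. ∎

#### Proof of Theorem 4.2, part 1

The set $\{q:q(1-q)\ge\kappa\}$ is a compact, possibly empty, subset of $(0,1)$. On it, $a\,g_C>R\,g_D$. We can therefore fix small $\varepsilon,\xi\in(0,1/2)$ with the following property. Every $q\in[0,1]$ with $I_q(\xi)\ge\kappa-\varepsilon$ lies in $[\varepsilon,1-\varepsilon]$ and satisfies

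$$a\big(I_q(1-\xi)-\kappa-\varepsilon\big)\ge(1+\varepsilon)\,R(q)\big(I_q(\xi)-\kappa+\varepsilon\big).\tag{11}$$

Take a small rank $r_0$, a rank $r_1<r_0$ to be chosen later, and $H\ge1/(r_0r_1)$. Suppose that agent $r_1$ reaches $1/2$, first at time $t_1$. Let $t_0\le t_1$ be the last time at which agent $r_0$ is at $1/2$. On $(t_0,t_1]$, the mass $M=|\{x_t\le1/2\}|$ lies in $[r_1,r_0]$. Error terms below refer to $r_0\to0$ and are uniform in $r_1$, $H$ and $t$.

*Step 1: the population is split at $M$.* Distances never decrease, and the agent of rank $(1+\eta/2)M$ has $y>0$. Therefore

$$y_t((1+\eta)M)\ge y_0((1+\eta)M)-y_0((1+\eta/2)M)\ge\theta_\eta/M,$$

where $\theta_\eta>0$. In the same way, $y_t((1-\eta)M)\le-\theta_\eta/M$. Taking $\eta=1$ in the first bound gives $u=O(M)$ for ranks above $2M$. Also $1/H\le r_0M=o(M)$. So the population is split, and

$$W=\int_{2r_0}^1u\,dr+o(M).\tag{12}$$

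*Step 2: the defectors.* Define

$$s(t)=\int_{t_0}^t(I_{t'}(\xi)-\kappa)\,dt',\qquad \bar s(t)=\max_{[t_0,t]}s,\qquad S=\bar s+|y_0(r_0)|+|y(\xi)|.$$

For $r<r_0$, Proposition 3.3 gives $y_{t_0}(r)\le y_0(r)+|y_0(r_0)|$. While an agent's policy is below $\xi$, its velocity is at most $\dot s$. Hence

$$y_0(r)<-S(t)\quad\Longrightarrow\quad x_t(r)<\xi.\tag{13}$$

In particular, $MS\ge a-o(1)$.

*Step 3: the cooperators.* By Step 1, agents with $r>2r_0$ have $u=o(1)$, and so $x\ge1-\xi$. For these agents, $\bar y_t(r)=y_t(r)+\bar s-s$ is non-decreasing in $t$. Writing $u(\bar y)$ for the defection probability at coordinate $\bar y$, put

$$Y(t)=\Big(\int_{2r_0}^1u(\bar y_t(r))\,dr\Big)^{-1}.$$

This function is Lipschitz, non-decreasing and at least $1$.

Consider a time at which $\dot S$ exists and is positive. Then $s=\bar s$ and $\dot S=\dot s=I(\xi)-\kappa$. By (7), $q\in[\varepsilon,1-\varepsilon]$ and (11) applies. By (6) and (12), $YM=(1+o(1))R(q)$. Hence

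$$\frac YS\le(1+o(1))\frac{R(q)}a\le C.\tag{14}$$

By Cauchy–Schwarz and the monotonicity of $I$,

$$\dot Y=Y^2\int_{2r_0}^1w^2\,(I(x)-\kappa)\,dr\ge(1-o(1))\,(I(1-\xi)-\kappa).$$

Now fix $r_0$ small enough. Combining this bound with (7), (11) and (14) gives

$$\frac{\dot Y}Y\ge\Big(1+\frac\varepsilon2\Big)\frac{\dot S}S.$$

This also holds almost everywhere on $\{\dot S=0\}$, since $Y$ is non-decreasing. Integrating gives $Y\ge(S/S(t_0))^{1+\varepsilon/2}$.

By (14), it follows that $S$ can increase only while $S^{\varepsilon/2}\le C\,S(t_0)^{1+\varepsilon/2}$. The value $S(t_0)=|y_0(r_0)|+|y(\xi)|$ does not depend on $r_1$ or $H$. So $S\le S^*$ for a constant $S^*$ independent of both. Choose $r_1$ with $y_0(r_1)<-S^*$. Then (13) contradicts $x_{t_1}(r_1)=1/2$. ∎

#### Proof of Theorem 4.2, part 2

Here $\kappa<1/4$. Let $q_-<q_+$ be the roots of $g_D$. Since $\Psi(q_+)=0$, there are $q_2<q_1$ in $(q_-,q_+)$ with $\Psi(q_1)<a<\Psi(q_2)$. Put $R_i=R(q_i)$, so that $R_1<R_2$, and let $\theta_0=\frac12\min_{[q_2,q_1]}g_D>0$.

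For a large constant $s_0$, set $r_0=a/s_0$ and

$$y_0(r)=s_0-\frac ar\quad(r<r_0),\qquad y_0(r)=\frac{(R_1+R_2)s_0}{2a}\quad(r\ge r_0).$$

This distribution has density $a$ at zero and an atom of mass $1-r_0$. Let $Y(t)$ be the coordinate of the atom, and put

$$s=s_0+\int_0^t(I_{t'}(0)-\kappa)\,dt',\qquad M=\frac as.$$

Bounded values of $H$ are absorbed in the constant $C$, so assume $H>s_0^2$. Let $t_1$ be the first time at which $s\ge H/s_0$, or $\dot s\le\theta_0$, or $YM\notin(R_1,R_2)$.

*Step 1: up to $t_1$.* Error terms refer to $s_0\to\infty$ and are uniform in $H$ and $t\le t_1$. Since $I(0)\le1/4$, inequality (9) holds before $t_1$ with $1/(4\theta_0)$ in place of $2$. In particular, $y_t(r)\ge s-a/r$ for $r<r_0$. We also have $Y\ge R_1s/a$ and $1/H=o(M)$. As in Step 2 of the proof of Theorem 4.1, the population is split at $M$.

The agents of $\mathcal C$ outside the atom contribute $o(M)+O(r_0M)=o(M)$ to $W$. By Lemma A.1, their pool share is $o(1)$. Hence $W=1/Y+o(M)$, and (6) and (7) give

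$$R(q)=YM+o(1),\qquad \dot s=g_D(q)+o(1)>\theta_0.$$

Let $x$ be the policy of the atom. The ratio $L(x,\cdot)/L(x,x)$ equals $1$ on the atom, is $o(1)$ on $\mathcal D$, and never exceeds $1$. Proposition 3.2 therefore gives $\dot Y=g_C(q)+o(1)$. Thus

$$\frac{d\log(YM)}{d\log s}=\frac a{\Psi(q)}-1+o(1).$$

Fix $s_0$ large. This derivative is then positive at $YM=R_1$ and negative at $YM=R_2$. So $t_1$ is the time at which $s=H/s_0$. Until then, $U_t\le C/s\le C/t$.

*Step 2: after $t_1$.* Now $s_0$ is fixed, and error terms refer to $H\to\infty$. The bounds from (9) show that at time $t_1$ the population is split at $M_1=as_0/H$. Since $\dot s>\theta_0$, equation (7) gives $q(t_1)\le q_+$ for large $H$.

Define $q_0>0$ by $q_0^2/(1-q_0)=1/(as_0)$. On $[q_0,q_+]$ we have $(1-q)/q\ge\kappa/q_+^2>\kappa$. So there is $x_1<1$ with $I_q(x_1)>\kappa$ throughout this interval. Let $\zeta$ be the test agent with $\zeta(t_1)=x_1$.

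Suppose $\zeta(t)=x_1$ at some $t\ge t_1$. By Proposition 3.3, agents in $\mathcal D$ are no higher than at $t_1$, and agents in $\mathcal C$ are no lower. So the population is again split at $M_1$, with the same sets and with $0\le W\le W(t_1)$. By (6), $q\in[q_0-o(1),q_++o(1)]$. By (7), $\dot\zeta>0$ for large $H$.

Hence $\zeta\ge x_1$ at all later times, and agents in $\mathcal C$ never fall below their positions at $t_1$. It follows that $U_t\le U_{t_1}+2M_1=O(1/H)$. ∎

### B.4 Natural Policy Gradient

#### Proof of Theorem 4.3

Constants, including those implied by $\asymp$, depend only on $\rho_0$. Let $\Phi_t(z)=|\{z_t\le z\}|$. The initial density of $z$ is comparable to $x^k(1-x)^l$. So $\Phi_0(z)\asymp e^{kz}$ for $z\le0$, and $\log\Phi_0$ is $h$-Lipschitz for some $h$. By Proposition 3.3, $\log\Phi_t$ is $h$-Lipschitz for every $t$.

Put $s=\int_0^t(I_{t'}(0)-\kappa)\,dt'$ and $M=e^{-ks}$. Let $t_1$ be the first time at which $M\le1/H$ or $I(0)\le2\kappa$. We work on $[0,t_1]$.

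*Step 1: the lower tail keeps its shape.* Before $t_1$ we have $\dot z\ge\dot s\ge I(0)/2$. For $x\le1/2$, Proposition 3.2 gives

$$0\le\dot z-\dot s\le30x\,I(0)\le60x\,\dot z.$$

Since $60\int_{-\infty}^0x\,dz=60\log2<42$, it follows that

$$\Phi_0(z-s-42)\le\Phi_t(z)\le\Phi_0(z-s)\qquad(z\le0).$$

Thus $\Phi_t(z)\asymp Me^{kz}$ for $z\le0$. For a large constant $d$, the sets $\{z\le-d-1\}$ and $\{-d<z\le0\}$ both have mass at least $\theta M$. Lemma A.1 and (5) give

$$I(0)\ge\theta\Big(\frac M{2U+M}\Big)^2.\tag{15}$$

*Step 2: $U/M$ stays bounded.* Suppose $U\ge KM$, where $K\ge4$ is large. Then $U\le B\le3U$. For every $d>0$,

$$V\le\int u^2\,d\nu\le e^{-2d}+\frac{\Phi_t(d)}B\le e^{-2d}+\frac{Ce^{hd}}K.$$

So $V$ is as small as we wish once $K$ is large.

Let $\omega=u\,dr/U$. This is a probability measure, and $\nu\ge\omega/3$. Let $z_1<z_2<z_3$ be the quartiles of $z$ under $\omega$, with corresponding values $x_i$ and $u_i$.

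Since $u(z)\Phi_t(z)\le U$, any interval of length $d$ has $\omega$-mass at most $e^{hd}-1$. Hence $z_3-z_2\ge h^{-1}\log(5/4)$. For large $K$ we have $z_1>0$, because $\omega(\{z\le0\})\le C/K$. It follows that $u_3\le(1-\theta)u_2$. Also $u_3\ge U/4\ge1/H$.

Take an agent with $z\in[z_1,z_2]$. For this agent, $1-\delta x^2\le3u$, so

$$L(x,x_3)-L(x,x)=\delta x\,(u-u_3)\,L(x,x)\,L(x,x_3)\ge\theta/u.$$

The partners below $x_1$, and those above $x_3$, each have pool share at least $1/12$. So $\operatorname{Var}(L)\ge\theta/u^2$. Since $\tau\le1/u$, Proposition 3.2 gives $I(x)\ge\theta_1$, where $\theta_1>0$ depends only on $h$.

These agents carry a quarter of $U$ and have $w\ge u/2$. From $\dot U=-\int w(I-\kappa)\,dr$ we obtain

$$\frac d{dt}\log\frac UM\le-\frac{\theta_1}8+\kappa+kV.$$

This is negative for $\kappa\le\theta_1/16$ and $K$ large. Initially $U\le M=1$, so $U\le KM$ on $[0,t_1]$.

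*Step 3: conclusion.* By (15), $I(0)\ge\theta_0$ on $[0,t_1]$ for a constant $\theta_0>0$. If $\kappa<\theta_0/2$, then $M(t_1)=1/H$, and $U_t\le Ke^{-k\theta_0t/2}$ up to $t_1$. At that time, $U\le K/H$ and $\Phi_{t_1}(0)\ge\theta/H$. After decreasing $\kappa_0$, Lemma A.4 covers all later times. ∎
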